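# Low-Rank Approximation of Tree Distributions with Perplexity Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe a spectral method that compresses any probability distribution on trees into a small weighted tree automaton that is again a probability distribution, and we bound the resulting loss in perplexity. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values, normalized to sum to one, of the Hankel matrix of the *square root* of the distribution. For every $k\ge2$ we construct an automaton with $k(k+1)/2+1$ states whose excess log-perplexity per node is at most $3\sum_{i>k}\lambda_i\log(1/\lambda_i)$. There is no further dependence on the size of the trees, the alphabet or the original model. For probabilistic context-free grammars, with or without latent variables, the bound can be met to within any $\varepsilon$ in randomized polynomial time. In the worst case the number of states is optimal to within one, and the entropy term is optimal to within a constant factor.

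## 1 Introduction

Weighted tree automata (WTA) generalize probabilistic context-free grammars (PCFG), and the cost of parsing with them is governed by their number of states. Rabusseau, Balle and Cohen (2016) proposed to reduce this number through the singular value decomposition of the infinite Hankel matrix. They put the automaton in a canonical form, the singular value tree automaton (SVTA), and delete the states with small singular values.

Their main experimental finding is that the compressed models have low perplexity, but their analysis does not bound perplexity. When $k$ of $n$ states are kept, it bounds the total error on trees of size below $M$ by a quantity of order $(4|\Sigma|n^2)^M\mathfrak s_{k+1}$, where $\mathfrak s_{k+1}$ is the first discarded singular value. Moreover, the truncated automaton can assign zero or negative weights, so its perplexity need not be defined.

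In this paper we prove a perplexity guarantee for a modified truncation. Let $p$ be any distribution on trees with expected number of nodes $L$. We truncate the Hankel matrix of $\sqrt p$, square the result, and add one state that collects the discarded mass and restarts the generation. This gives a probability distribution $q_k$, computed by a WTA with $k(k+1)/2+1$ states, such that
$$
\frac1L\,\mathrm{KL}(p\,\|\,q_k)\ \le\ 3\sum_{i>k}\lambda_i\log\frac1{\lambda_i}\qquad(k\ge2).
$$
The truncation acts at every node, and relative entropy has no triangle inequality. The content of the theorem is that the losses nevertheless add up at most linearly.

Several ingredients come from earlier work. Bailly (2011) squared a spectrally learned string automaton to obtain nonnegative values. Yang et al. (2025) truncate the square-root state of a stationary process and study its fidelity. Keeping a subspace and replacing its complement by a fixed state is the device of quantum data compression (Jozsa and Schumacher, 1994). Our error analysis uses complex interpolation in the manner of Wilde (2015) and Sutter, Berta and Tomamichel (2017). Our algorithm samples rows as in Frieze, Kannan and Vempala (2004).

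The closest spectral error bounds concern other distances. Euclidean bounds are known for string automata (Balle et al., 2019), matrix product states (Verstraete and Cirac, 2006) and tensors on a fixed tree (Grasedyck, 2010). Applied to $\sqrt p$, bounds of this type become vacuous once $L\sum_{i>k}\lambda_i$ is large, and they do not exclude infinite perplexity. The trace-norm construction of Guth Jarkovský et al. (2020) loses a factor $k^{O(\log M)}$ on chains of length $M$. Dalzell and Brandão (2019) obtain length-free bounds for local marginals.

For relative entropy on sequences, Sharan et al. (2018) bound the loss of predictors that remember a window of symbols, which takes exponentially many states in the window length. Suresh et al. (2021) optimize the weights of a prescribed deterministic automaton. We know of no earlier bound on the perplexity of a low-rank automaton in terms of the discarded singular values alone, even for strings.

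Section 2 presents the construction and Section 3 shows how to compute it. Section 4 contains the error bound, and Section 5 shows in what sense it is optimal. The proofs are in the appendix.

### 1.1 Notation

Logarithms are natural. We write $\eta(x)=x\log(1/x)$, with $\eta(0)=0$, and $h(x)=\eta(x)+\eta(1-x)$. A *subprobability* is a nonnegative function of total mass at most one. For a distribution $p$ and a subprobability $q$ we put $\mathrm{KL}(p\|q)=\sum_tp(t)\log(p(t)/q(t))$.

All operators are bounded. We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Scalars are real except in Appendix C.

## 2 Stochastic Truncation and the SVD of the Square-Root Hankel Matrix

We first recall the basic definitions, then introduce the spectrum that controls the error, and finally construct the automaton.

### 2.1 Weighted Tree Automata

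Let $\Sigma$ be a finite alphabet and $\mathfrak T$ the set of full binary trees with leaves in $\Sigma$. A tree is either a letter $\sigma$ or a pair $(s,t)$ of trees. Its number of nodes is $|t|$, and letters have depth $0$. A *context* $c$ is a tree in which one leaf is replaced by a hole $*$. Its *drop* is the distance from the root to the hole, and $c[t]$ is the tree obtained by filling the hole with $t$.

A WTA with $n$ states consists of an $n$-dimensional space, vectors $\omega_\sigma$, a bilinear map $\mathcal T$ and a linear form $\alpha$. It computes $f(t)=\alpha^\top\omega(t)$, where $\omega(\sigma)=\omega_\sigma$ and $\omega((s,t))=\mathcal T(\omega(s),\omega(t))$. The Hankel matrix $H_f(c,t)=f(c[t])$ then has rank at most $n$, because $f(c[t])=\alpha(c)^\top\omega(t)$ for a vector $\alpha(c)$ depending only on $c$.

A PCFG in Chomsky normal form is a WTA with one state per nonterminal and nonnegative weights. The probability of $t$ is a sum over the labellings of its nodes by nonterminals. The grammar is *structurally unambiguous* if each tree has at most one labelling of positive weight. In that case, taking the square root of every weight gives a WTA for $\sqrt p$.

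### 2.2 The Hankel Matrix of the Square Root

Throughout, $p$ is a distribution on $\mathfrak T$ with $L=\sum_t|t|\,p(t)<\infty$. It need not be computed by a WTA. Let $\mathcal H=\ell^2(\mathfrak T)$, with standard basis $(e_t)$, and let $\psi=\sqrt p\in\mathcal H$. For $v\in\mathcal H$ write $v_c(t)=v(c[t])$, so that the $\psi_c$ are the rows of $H_\psi$.

A tree $t$ splits into a context and a subtree in $|t|$ ways. Hence $\|H_\psi\|_F^2=L$, and
$$
\Lambda=\frac1LH_\psi^\top H_\psi=\frac1L\sum_c\psi_c\psi_c^\top
$$
is positive semidefinite with trace one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and put
$$
\tau_k=\sum_{i>k}\lambda_i,\qquad \Delta_k=\sum_{i>k}\eta(\lambda_i),\qquad S_k=\sum_{i>k}\eta(\lambda_i/\tau_k),
$$
with $S_k=0$ if $\tau_k=0$. Thus $\tau_k$ is the discarded mass, $S_k$ is the entropy of the normalized discarded spectrum, and $\Delta_k=\tau_kS_k+\eta(\tau_k)$.

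These quantities are finite whenever $\sum_t|t|^2p(t)<\infty$. Indeed, the entropy of the spectrum of $\Lambda$ is at most that of its diagonal, which is then a distribution on trees of finite mean size.

### 2.3 Truncation with Restarts

Let $J:\mathcal H\otimes\mathcal H\to\mathcal H$ be the isometry $J(e_s\otimes e_t)=e_{(s,t)}$. Fix a $k$-dimensional subspace $U\subset\mathcal H$ with orthogonal projection $P$, and let $Q=I-P$. Fix also a *restart operator* $R\succeq0$ of trace one. Define
$$
\mathcal E(X)=PXP+\operatorname{tr}(RX)\,Q .
$$
This map preserves the order $\preceq$ and satisfies $\mathcal E(I)=I$. We attach an operator $X(t)$ and a weight to every tree by
$$
X(\sigma)=\mathcal E(e_\sigma e_\sigma^\top),\qquad X((s,t))=\mathcal E\big(J(X(s)\otimes X(t))J^\top\big),\qquad q_{U,R}(t)=\psi^\top X(t)\,\psi. \tag{1}
$$

Without $\mathcal E$, this recursion would give $X(t)=e_te_t^\top$ and reproduce $p$. Read from the root downwards, $\mathcal E$ tests at each node whether the current state lies in $U$. If it does, the state is kept. Otherwise it is forgotten, and generation continues from $R$.

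The *truncation with restarts* $q_k$ is obtained by taking for $U$ the span of $k$ leading eigenvectors of $\Lambda$, and $R=Q\Lambda Q/\tau_k$. If $\tau_k=0$, any $R$ may be used.

**Theorem 1.** *Every $q_{U,R}$ is a subprobability computed by a WTA with $k(k+1)/2+1$ states. Moreover, $q_k$ is a probability distribution and $\sum_t|t|\,q_k(t)\le L$.*

*Proof.* See Appendix A.

## 3 Computing the Truncation

When $\psi$ is computed by a WTA, $q_k$ can be read off its SVTA. Let $V$ hold the right singular vectors of $H_\psi$, and rescale the states of the SVTA so that $\omega(t)=V^\top e_t$. Writing its transition tensor as an $n\times n^2$ matrix $T$, we have $V^\top J=T(V^\top\otimes V^\top)$ and $\psi=V\alpha$. For $k<n$, the matrices $V^\top X(t)V$ therefore satisfy (1) with $(e_\sigma,J,\psi)$ replaced by $(\omega_\sigma,T,\alpha)$, and with $P$ and $R$ diagonal.

For a grammar with latent variables, $H_\psi$ can have infinite rank, so we work with samples. Put
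$$
\mu(c)=\|\psi_c\|^2/L,\qquad \phi_c=\psi_c/\|\psi_c\|,\qquad p_c(t)=\phi_c(t)^2,
$$
the last two being defined when $\mu(c)>0$. Then $p_c$ is the conditional law of a subtree given its context, and $\Lambda=\mathbb E_{c\sim\mu}\,\phi_c\phi_c^\top$. A *query* is one of three operations: draw $c\sim\mu$, draw $t\sim p_c$, or evaluate $p_c(t)$.

Only finitely many numbers have to be estimated. Let $u_1,\dots,u_{m-1}$ be an orthonormal basis of $U$. Put $E_{ij}=F_{ij}=u_iu_j^\top$ for $i,j<m$, put $E_{mm}=Q$ and $F_{mm}=R$, and let the remaining $E_{ij}$ and $F_{ij}$ be zero. Define
$$
\begin{gathered}
A(j,j')=\psi^\top E_{jj'}\psi,\qquad \Omega_\sigma(i,i')=e_\sigma^\top F_{ii'}e_\sigma,\\
C\big((i,j,l),(i',j',l')\big)=\operatorname{tr}\big(F_{ii'}^\top J(E_{jj'}\otimes E_{ll'})J^\top\big).
\end{gathered}\tag{2}
$$
For an $m^2\times m^2$ matrix $Y$, let $\Theta_C(Y)(i,i')=\sum_{a,a'}C((i,a),(i',a'))\,Y(a,a')$. Any symmetric matrices of the sizes in (2) define a WTA by
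$$
Y(\sigma)=\Omega_\sigma,\qquad Y((s,t))=\Theta_C(Y(s)\otimes Y(t)),\qquad t\mapsto\operatorname{tr}(A\,Y(t)). \tag{3}
$$
With the exact values (2), this WTA computes $q_{U,R}$.

**Algorithm 1** (`TruncateWithRestarts`). *Input:* query access to $p$, an integer $k\ge1$, and $\varepsilon\in(0,1)$.

1. Put $\delta=\varepsilon^2/(48^2k)$ and $N=\lceil3k/(\varepsilon\delta^2)\rceil$. Draw contexts $c_1,\dots,c_N$ from $\mu$.
2. Estimate the matrix $G(a,b)=\phi_{c_a}^\top\phi_{c_b}/N$ by a symmetric matrix $\hat G$.
3. Among the $k$ leading eigenpairs $(g_i,y_i)$ of $\hat G$, keep those with $g_i\ge\delta/k$. Let $U$ be the span of the corresponding vectors $\tilde u_i=(Ng_i)^{-1/2}\sum_ay_i(a)\phi_{c_a}$, and let $R=P\Lambda P+Q\Lambda Q$.
4. Compute symmetric estimates of the matrices (2), with error at most $\xi=\varepsilon/(8(|\Sigma|+m^2))$ in operator norm. Entries that vanish by definition are set to zero.
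5. Add $\xi I$ to each estimate, divide it by $1+\varepsilon/4$, and return the automaton (3).

We count arithmetic operations and square roots at unit cost, and symmetric eigendecompositions at polynomial cost.

**Theorem 2.** *Algorithm 1 can be implemented with $\mathrm{poly}(k,|\Sigma|,1/\varepsilon)$ queries and operations. With probability at least $1-\varepsilon$, it returns a WTA with at most $k(k+1)/2+1$ states that computes a subprobability $\hat q$ with*
$$
\mathrm{KL}(p\|\hat q)\le L\,(\tau_k+2\Delta_k+\varepsilon).
$$
*If $p$ is given by a PCFG with $n$ nonterminals, each generating trees of expected size at most $\bar L$, then the expected running time is $\mathrm{poly}(n,\bar L,k,|\Sigma|,1/\varepsilon)$.*

*Proof.* See Appendix B.

No spectral gap or condition number enters the statement. Rescaling $\hat q$ to have mass one can only decrease the divergence.

## 4 Approximation Error of a Truncation with Restarts

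The following theorem is our main result. We state it for an arbitrary subspace, since Algorithm 1 finds the leading one only approximately.

**Theorem 3.** *Let $b_1,b_2,\dots$ be the positive eigenvalues of $B=Q\Lambda Q$, and let $\tau=\sum_ib_i$. If $R\succeq\gamma B$ for some $\gamma>0$, then*
$$
\mathrm{KL}(p\|q_{U,R})\le L\Big(\eta(1-\tau)+\sum_ib_i\log\frac1{\gamma b_i^2}\Big). \tag{4}
$$
*In particular,*
$$
\mathrm{KL}(p\|q_k)\ \le\ L\,\big(h(\tau_k)+2\tau_kS_k\big)\ \le\ L\,(\tau_k+2\Delta_k), \tag{5}
$$
*and the right-hand side is at most $3L\Delta_k$ when $k\ge2$.*

*Proof.* See Appendix C.

We record some consequences for $k\ge2$. By the chain rule, $\mathrm{KL}(p\|q_k)$ is the divergence between the sentence distributions plus the expected divergence between the parse distributions given the sentence. So (5) bounds both the language-modelling loss and the parsing log-loss. A sentence has $(L+1)/2$ words on average, hence *compression multiplies the per-word perplexity by at most $e^{6\Delta_k}$*.

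Pinsker's inequality gives $\sum_t|p(t)-q_k(t)|\le\sqrt{6L\Delta_k}$, where the sum runs over trees of all sizes. For a structurally unambiguous PCFG with $n$ nonterminals we have $S_k\le\log n$, so the loss per node is at most $\tau_k\log(en^2/\tau_k)$. If $\lambda_i=O(\theta^i)$ with $\theta<1$, then $\Delta_k=O(k\theta^k)$. In that case $O(\log^2(1/\varepsilon))$ states preserve perplexity to within a factor $1+\varepsilon$, however long the sentences are.

There is a partial converse. The discarded mass is small whenever some small model is close to $p$ in a size-weighted Hellinger distance.

**Theorem 4.** *Let $g$ be a distribution on trees for which $D=\frac1L\sum_t|t|\big(\sqrt{p(t)}-\sqrt{g(t)}\big)^2$ is finite.*

1. *If $g$ is given by a structurally unambiguous PCFG with $k$ nonterminals, then $\tau_k\le D$.*
2. *If $g$ is computed by any WTA with $r$ states, then for every $d\ge1$ and $k=\binom{r+d}{d}$,*
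$$\sqrt{\tau_k}\le\sqrt D+(1+\sqrt D)\,\frac{\sqrt r}{\pi d}.$$

*Proof.* See Appendix D.

## 5 Optimality of the Bound

The next theorem shows that the entropy term, the quadratic number of states and the use of negative weights are all needed.

**Theorem 5.**

1. *Let $k\ge2$ and $L\ge3$. Let $\rho_1,\dots,\rho_d\in(0,\frac1{4k}]$ have sum at most $\frac14$. There is a structurally unambiguous PCFG $p$ of expected size $L$ whose nonzero eigenvalues after the $k$th are exactly the $\rho_i$, and for which every subprobability $q$ computed by a WTA with $r$ states satisfies*
$$\mathrm{KL}(p\|q)\ge\tfrac12L\,\tau_k\,(S_k-\log r).$$
2. *For every $k$ there is a distribution with $\tau_k=0$ that no WTA with fewer than $k(k+1)/2$ states computes.*
3. *For every $N$ there is a distribution with $\tau_{N^2+2}=0$ that no WTA with nonnegative weights and fewer than $1.5^N$ states computes.*

*Proof.* See Appendix E.

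For fixed $\tau_k$ and $r$, the ratio between the first bound in (5) and the bound in part 1 tends to $4$ as $S_k\to\infty$. In parts 2 and 3, any automaton satisfying (5) has to compute $p$ exactly.

The example of part 1 also shows why we take a square root. With uniform letter probabilities on $d$ letters, it has $\|H_p\|_F^2\le L/d$, while the same proof gives $\mathrm{KL}(p\|q)\ge\frac{L+1}4\log(d/r)$. So all singular values of $H_p$ can tend to zero while the loss of every $r$-state model tends to infinity.

## 6 Conclusion

We showed that a spectral truncation can return a probability distribution whose excess log-perplexity is controlled by the entropy of the discarded spectrum, uniformly in sentence length. For PCFGs the guarantee is achieved in polynomial time.

The bound is optimal in the worst case, but we do not show that $q_k$ is near-optimal for each individual $p$. In particular, the comparison with latent-variable grammars in Theorem 4 needs superpolynomially many states. Whether polynomially many suffice is open, as is the best coefficient of $\tau_kS_k$, which lies between $1/2$ and $2$. We have not evaluated the method experimentally.

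## A Proof of Theorem 1

We use two maps that move an operator from a node to its children:
$$
\Gamma(K)=\sum_\sigma e_\sigma e_\sigma^\top+J(K\otimes K)J^\top,\qquad \Phi(Y)=J(Y\otimes I+I\otimes Y)J^\top .
$$

**Lemma 1.**

1. *$\Gamma(I)=I$ and $\Gamma(KK')=\Gamma(K)\Gamma(K')$.*
2. *If $0\preceq K\preceq I$, then $0\preceq\Gamma^j(K)\preceq I$ and $I-\Gamma^j(K)\preceq\Phi^j(I-K)$ for all $j\ge0$.*
3. *If $Y\succeq0$ and $v\in\mathcal H$, then $v^\top\Phi^j(Y)v=\sum_{\mathrm{drop}(c)=j}v_c^\top Yv_c$. Consequently*
$$L\operatorname{tr}(\Lambda Y)=\psi^\top Y\psi+L\operatorname{tr}(\Lambda\,\Phi(Y)). \tag{6}$$

*Proof.* Part 1 holds because $J$ is an isometry whose range is the orthogonal complement of the vectors $e_\sigma$.

For part 2, we have $0\preceq K\otimes K\preceq I$ and
$$\Phi(I-K)-(I-\Gamma(K))=J\big((I-K)\otimes(I-K)\big)J^\top\succeq0 .$$
This is the case $j=1$. The general case follows by induction, since $\Phi$ preserves order.

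For part 3, observe that $(J^\top v)^\top(Y\otimes I)J^\top v=\sum_tv_{(*,t)}^\top Yv_{(*,t)}$, and likewise for $I\otimes Y$. This is the case $j=1$. It extends by induction, because $(v_c)_{c'}=v_{c[c']}$ and each context of drop $j+1$ is uniquely $c[c']$ with drops $j$ and $1$. Summing over $j$ gives $\sum_j\psi^\top\Phi^j(Y)\psi=L\operatorname{tr}(\Lambda Y)$, which implies (6). ∎

*Number of states.* Every $X(t)$ is the sum of a symmetric operator supported on $U$ and a multiple of $Q$. Such operators form a space of dimension $k(k+1)/2+1$. On this space the recursion (1) is bilinear and the output is linear, so (1) is a WTA.

*Mass at most one.* We introduce versions of (1) in which $\mathcal E$ acts only on the top $d$ levels. Put $X_0(t)=e_te_t^\top$ and
$$
X_{d+1}(\sigma)=\mathcal E(e_\sigma e_\sigma^\top),\qquad X_{d+1}((s,t))=\mathcal E\big(J(X_d(s)\otimes X_d(t))J^\top\big).
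$$
These operators are positive semidefinite, and $X_d(t)=X(t)$ when $t$ has depth less than $d$.

We claim that $\sum_{t\in F}X_d(t)\preceq I$ for every finite set $F$. This is clear for $d=0$. For the inductive step, let $F'$ be the set of immediate subtrees of members of $F$, and let $K=\sum_{t\in F'}X_d(t)\preceq I$. Then $\sum_{t\in F}X_{d+1}(t)\preceq\mathcal E(\Gamma(K))\preceq I$.

Hence $q^{(d)}(t)=\psi^\top X_d(t)\psi$ is a subprobability, and so is its pointwise limit $q_{U,R}$.

*Mass and expected size of $q_k$.* For $q_k$ we have $\Lambda=P\Lambda P+\tau_kR$, and therefore
$$\operatorname{tr}(\Lambda\,\mathcal E(Y))=\operatorname{tr}(\Lambda Y)\quad\text{for all }Y. \tag{7}$$

Let $Z_d$ be the sum of $X(t)$ over trees of depth less than $d$. Then $Z_{d+1}=\mathcal E(\Gamma(Z_d))$. The $Z_d$ increase within a finite-dimensional space to a limit $Z\preceq I$, which satisfies $Z=\mathcal E(\Gamma(Z))$. By Lemma 1, the operator $Y=I-Z$ satisfies $0\preceq Y\preceq\mathcal E(\Phi(Y))$. Now (7) and (6) give
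$$L\operatorname{tr}(\Lambda Y)\le L\operatorname{tr}(\Lambda\Phi(Y))=L\operatorname{tr}(\Lambda Y)-\psi^\top Y\psi .$$
So $\psi^\top Y\psi=0$, which says that $\sum_tq_k(t)=1$.

Similarly, let $M_d$ be the sum of $|t|X(t)$ over trees of depth less than $d$. Since $|(s,t)|=1+|s|+|t|$ and $Z_d\preceq I$, we have $M_d\preceq M_{d+1}\preceq\mathcal E(I+\Phi(M_d))$. By (7) and (6),
$$L\operatorname{tr}(\Lambda M_d)\le L+L\operatorname{tr}(\Lambda M_d)-\psi^\top M_d\psi .$$
Thus $\psi^\top M_d\psi\le L$ for every $d$. ∎

## B Proof of Theorem 2

This proof uses Theorem 3, whose proof does not depend on it.

**Step 1: the subspace.** Let $V=N^{-1/2}[\phi_{c_1},\dots,\phi_{c_N}]$, so that $G=V^\top V$. The operator $\hat\Lambda=VV^\top$ is an average of $N$ independent operators of Frobenius norm one and mean $\Lambda$. Hence $\mathbb E\|\hat\Lambda-\Lambda\|_F^2\le1/N$. By Markov's inequality, with probability at least $1-\varepsilon/3$,
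$$|\operatorname{tr}((\hat\Lambda-\Lambda)P')|\le\sqrt k\,\|\hat\Lambda-\Lambda\|_F\le\delta \tag{8}$$
for every orthogonal projection $P'$ of rank at most $k$.

Suppose also that $\|\hat G-G\|\le\zeta$, where $\zeta\le\delta/(2k)$ is fixed in Step 4. The kept vectors $y_i$ are orthonormal and $Vy_i\in U$. Therefore
$$
\operatorname{tr}(\hat\Lambda P)=\|PV\|_F^2\ge\sum_{i\text{ kept}}y_i^\top Gy_i\ge\sum_{i\le k}g_i-\delta-k\zeta .
$$
The operators $G$ and $\hat\Lambda$ have the same nonzero eigenvalues. By (8), the $k$ largest of these sum to at least $1-\tau_k-\delta$. So $\sum_{i\le k}g_i\ge1-\tau_k-\delta-k\zeta$. Applying (8) once more gives
$$\tau=\operatorname{tr}(\Lambda Q)\le\tau_k+3\delta+2k\zeta\le\tau_k+4\delta .$$

**Step 2: the discarded entropy.** List the eigenvalues $b_i$ of $B=Q\Lambda Q$ in decreasing order, padded with zeros. The nonzero ones are those of $\Lambda-\Lambda^{1/2}P\Lambda^{1/2}$, so Weyl's inequalities give $\lambda_{i+k}\le b_i\le\lambda_i$. The numbers $d_i=b_i-\lambda_{i+k}\ge0$ thus satisfy
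$$\sum_id_i\le4\delta,\qquad\sum_ii\,d_i\le\sum_ii(\lambda_i-\lambda_{i+k})\le\sum_j\min(j,k)\lambda_j\le k .$$
By Cauchy–Schwarz, $\sum_id_i\log i\le\sum_id_i\sqrt i\le2\sqrt{k\delta}$. We apply the inequality $\eta(x)\le x\log(1/y)+y$ with $x=d_i$ and $y=\delta/i^2$, and obtain
$$\sum_i\eta(d_i)\le4\delta\log(1/\delta)+4\sqrt{k\delta}+2\delta\le10\sqrt{k\delta}.$$

The algorithm's $R$ has trace one and satisfies $R\succeq B$. We use Theorem 3 with $\gamma=1$, the bound $\eta(1-\tau)\le\tau$, and the subadditivity of $\eta$:
$$\mathrm{KL}(p\|q_{U,R})\le L\big(\tau_k+2\Delta_k+24\sqrt{k\delta}\big)=L(\tau_k+2\Delta_k+\varepsilon/2). \tag{9}$$

**Step 3: the effect of estimation errors.** Define $\iota(Y)=\sum_{j,j'}Y(j,j')E_{jj'}$ and $\kappa(X)(i,i')=\operatorname{tr}(F_{ii'}^\top X)$. Then $\mathcal E=\iota\circ\kappa$ and
$$\Omega_\sigma=\kappa(e_\sigma e_\sigma^\top),\qquad\Theta_C(Y\otimes Y')=\kappa\big(J(\iota(Y)\otimes\iota(Y'))J^\top\big).$$
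Hence $X(t)=\iota(Y(t))$, and (3) computes $q_{U,R}$. Both $\iota$ and $\kappa$ send the identity to the identity, so
$$\operatorname{tr}A=1,\qquad\sum_\sigma\Omega_\sigma+\Theta_C(I)=I .$$

Expanding $Q$ and $R$ in eigenvectors shows that $\iota$ and $\kappa$ have the form $X\mapsto\sum_aK_aXK_a^\top$. So does $\Theta_C$, and therefore $C$, being a sum of outer products of vectorized matrices, is positive semidefinite. The matrices $A$ and $\Omega_\sigma$ are positive semidefinite as well.

For symmetric $C$ and $Y$ we have $x^\top\Theta_C(Y)x=\operatorname{tr}(C(xx^\top\otimes Y))$. It follows by induction on $t$ that, on positive semidefinite parameters, the function (3) is nonnegative and increasing in each parameter for the order $\preceq$.

Suppose the estimates in line 4 are accurate. After adding $\xi I$ we have $C\preceq\tilde C\preceq C+2\xi I$, and likewise for the other matrices. Since $2\xi(|\Sigma|+m^2)=\varepsilon/4$,
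$$\operatorname{tr}\tilde A\le1+\varepsilon/4,\qquad\sum_\sigma\tilde\Omega_\sigma+\Theta_{\tilde C}(I)\preceq(1+\varepsilon/4)I .$$
After division by $1+\varepsilon/4$, induction on depth gives $\sum_tY(t)\preceq I$, so $\hat q$ is a subprobability. Monotonicity gives $\hat q(t)\ge(1+\varepsilon/4)^{-|t|-1}q_{U,R}(t)$. This adds at most $(L+1)\varepsilon/4\le L\varepsilon/2$ to (9), which proves the error bound.

The matrices $Y(t)$ remain symmetric and block diagonal, with blocks of sizes $m-1\le k$ and $1$. This gives the number of states.

**Step 4: obtaining the estimates.** The Gram matrix of the $\tilde u_i$ is within $k\zeta/\delta\le1/2$ of the identity. By the polar decomposition, $U$ has an orthonormal basis with $\|u_i-\tilde u_i\|\le k\zeta/\delta$. We use this basis in (2), writing
$$P=\sum_iu_iu_i^\top,\qquad Q=I-P,\qquad R=\Lambda-P\Lambda-\Lambda P+2P\Lambda P .$$
Replacing $u_i$ by $\tilde u_i$ in these formulas changes each $E_{ij}$ in operator norm, and each $F_{ij}$ in trace norm, by at most $\mathrm{poly}(k)\zeta/\delta$. An inverse polynomial $\zeta$ therefore changes the matrices (2) by at most $\xi/2$.

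Each $\tilde u_i$ is a combination of the $\phi_{c_a}$ with coefficients of total absolute value at most $\sqrt{k/\delta}$. Also $\psi=\phi_*$ and $\Lambda=\mathbb E\,\phi_c\phi_c^\top$. So each entry of the modified matrices, and of $G$, is a linear combination of polynomially many terms with polynomially bounded coefficients. Each term is a product of at most four numbers of the forms
$$
\phi_a(\sigma),\qquad\phi_a^\top\phi_b,\qquad\phi_a^\top J(E\otimes E')J^\top\phi_b ,
$$
possibly averaged over one fresh context from $\mu$. Here the subscripts are contexts, and each of $E,E'$ is either $I$ or an operator $\phi_f\phi_g^\top$.

Numbers of the first form are evaluated directly. The others equal $\sum_x\sqrt{\nu(x)\nu'(x)}$ for two subprobabilities on tuples of trees. For $\phi_a^\top\phi_b$ these are $p_a$ and $p_b$. Up to exchanging left and right, the remaining cases are as follows.

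| $E\otimes E'$ | $\nu$ | $\nu'$ |
|---|---|---|
| $I\otimes I$ | $p_a((s,t))$ | $p_b((s,t))$ |
| $\phi_f\phi_g^\top\otimes I$ | $p_a((s,t))\,p_g(s')$ | $p_b((s',t))\,p_f(s)$ |
| $\phi_f\phi_g^\top\otimes\phi_{f'}\phi_{g'}^\top$ | $p_a((s,t))\,p_g(s')\,p_{g'}(t')$ | $p_b((s',t'))\,p_f(s)\,p_{f'}(t)$ |

Draw $x$ from $\nu$ and return $\sqrt{\nu'(x)/\nu(x)}$. In the tabulated cases, return zero if the draw from $p_a$ is a leaf. This estimator is unbiased and has second moment at most one, and both properties pass to products of independent estimators. By Chebyshev's inequality and a union bound, polynomially many repetitions give the accuracies $\zeta$ and $\xi/2$, each with failure probability at most $\varepsilon/3$.

**Step 5: queries for a PCFG.** The distribution $p_c$ is the mixture of the tree distributions of the nonterminals, with weights proportional to $\alpha(c)$. Hence it can be sampled and evaluated.

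The expected sizes $\ell_i\le\bar L$ of the nonterminals are found from the linear system $\ell_i=1+\sum_{j,l}\mathcal T(i,j,l)(\ell_j+\ell_l)$. To sample from $\mu$, start at $i$ with probability $\alpha_i\ell_i/L$. At nonterminal $i$, do one of the following:

- place the hole, with probability $1/\ell_i$;
- apply $i\to jl$ and move left, with probability $\mathcal T(i,j,l)\ell_j/\ell_i$;
- apply $i\to jl$ and move right, with probability $\mathcal T(i,j,l)\ell_l/\ell_i$.

The child that is not visited is expanded by the grammar. The factors $\ell_i$ telescope, so $c$ is produced with probability $\sum_i\alpha(c)_i/L=\mu(c)$. The walk stops with probability at least $1/\bar L$ at each step, so $c$ has expected size $O(\bar L^2)$. The cost of a query is linear in the sizes of the trees involved and polynomial in $n$ and $|\Sigma|$. ∎

## C Proof of Theorem 3

The idea is to damp the discarded directions by complex powers $W^z$ of an operator $W$. On the line $\operatorname{Re}z=0$ the damping does not increase the norm. On the line $\operatorname{Re}z=1/2$ the squared modulus of the damped function is dominated by the model with restarts. Comparing the two lines near $z=0$ produces the relative entropy.

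We work in the complexification of $\mathcal H$, and $y^*$ denotes the conjugate transpose. Call $W$ a *damping operator* if it has a real orthonormal eigenbasis with eigenvalues $w\in[0,1]$. For $\operatorname{Re}z\ge0$, let $W^z$ have eigenvalues $w^z$, with $0^z=0$. Then $W^z$ is a contraction equal to its transpose. For each vector $v$, the map $z\mapsto W^zv$ is continuous, and it is holomorphic for $\operatorname{Re}z>0$.

The first lemma adapts, to a single vector in infinite dimension, the interpolation argument behind the multivariate Golden–Thompson inequality of Sutter et al. (2017).

**Lemma 2.** *Let $W_0,\dots,W_{d-1}$ be damping operators, and put $\psi_z=W_{d-1}^z\cdots W_0^z\psi$. Let $q$ be a subprobability and let $a_0,\dots,a_{d-1}$ be finite numbers. Suppose that*

- *$|\psi_z(t)|^2\le q(t)$ for all $t$ whenever $\operatorname{Re}z=1/2$;*
- *$\psi^\top(I-W_j^\theta)\psi\le\theta a_j$ for all $j$ and all $\theta>0$.*

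*Then $\mathrm{KL}(p\|q)\le\sum_ja_j$.*

*Proof.* Fix $m>0$. Let $u(t)$ be $\log(p(t)/q(t))$ clipped to $[-m,m]$, with $u(t)=-m$ when $p(t)=0$. Then $qe^u\le p+e^{-m}q$. Consider
$$F(z)=\sum_t\psi(t)\,e^{zu(t)}\,\psi_z(t).$$
This function is bounded and continuous on the strip $0\le\operatorname{Re}z\le1/2$, and holomorphic in its interior. By Cauchy–Schwarz, $|F|\le1$ on the left edge. On the right edge,
$$|F|\le\sum_t\sqrt{p(t)}\sqrt{q(t)e^{u(t)}}\le(1+e^{-m})^{1/2}.$$
Hadamard's three-lines theorem gives
$$F(\theta)\le(1+e^{-m})^\theta\qquad(0<\theta<1/2). \tag{10}$$

We now expand $F(\theta)$ as $\theta\downarrow0$. Let $\nu_j$ be the spectral measure of $W_j$ for the unit vector $\psi$. By the second hypothesis and Fatou's lemma, $\int\log(1/w)\,d\nu_j\le a_j$. In particular $\nu_j$ has no mass at zero. For $w>0$, the quantity $(1-w^\theta)^2/\theta$ tends to zero and is at most $\log(1/w)$. Dominated convergence gives
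$$\|(I-W_j^\theta)\psi\|=o(\sqrt\theta).$$

Put $x_0=\psi$ and $x_{j+1}=W_j^\theta x_j$. The $W_j^\theta$ are contractions, so $\|x_j-\psi\|=o(\sqrt\theta)$ for all $j\le d$. Therefore
$$\psi^\top(x_j-x_{j+1})=\big((I-W_j^\theta)\psi\big)^\top x_j\le\theta a_j+o(\theta).$$
Summing over $j$ gives $\psi^\top\psi_\theta\ge1-\theta\sum_ja_j-o(\theta)$. Since $e^{\theta u}=1+\theta u+O(\theta^2)$ uniformly and $\psi_\theta\to\psi$, we obtain
$$F(\theta)\ge1+\theta\Big(\sum_tp(t)u(t)-\sum_ja_j\Big)-o(\theta).$$

Comparison with (10) yields $\sum_tp(t)u(t)\le\sum_ja_j+\log(1+e^{-m})$. Let $m\to\infty$. The left side converges to $\mathrm{KL}(p\|q)$, by monotone convergence for the positive and negative parts of $u$, the latter having expectation at most $\sum_tq(t)\le1$. ∎

We may assume that the right side of (4) is finite. Write $B=\sum_ib_if_if_i^\top$ with orthonormal $f_i\in U^\perp$, and define
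$$W=(1-\tau)P+\gamma B^2 .$$
Taking traces in $R\succeq\gamma B$ gives $\gamma\tau\le1$, so $W$ is a damping operator.

**Lemma 3.** *Let $K=W^z$ with $\operatorname{Re}z=1/2$. If $X\succeq yy^*$, then $\mathcal E(X)\succeq(Ky)(Ky)^*$.*

*Proof.* For any vector $v$,
$$|v^*Ky|\le\sqrt{1-\tau}\;|v^*Py|+\sum_i\sqrt{b_i}\cdot\sqrt{\gamma b_i}\,|f_i^\top y|\,|f_i^\top v| .$$
Since $(1-\tau)+\sum_ib_i=1$, Cauchy–Schwarz gives
$$
\begin{aligned}
|v^*Ky|^2&\le|v^*Py|^2+\sum_i\gamma b_i|f_i^\top y|^2|f_i^\top v|^2\\
&\le|v^*Py|^2+(y^*Ry)\,\|Qv\|^2\\
&\le v^*PXPv+\operatorname{tr}(RX)\,v^*Qv\;=\;v^*\mathcal E(X)v .\qquad∎
\end{aligned}
$$

Fix $d$. We apply Lemma 2 to the operators $W_j=\Gamma^j(W)$ and the subprobability $q^{(d)}$ of Appendix A. An eigenbasis of $\Gamma(W)$ consists of the $e_\sigma$ and the vectors $J(f\otimes f')$, where $f,f'$ range over an eigenbasis of $W$. Hence each $W_j$ is a damping operator, and $W_j^z=\Gamma^j(W^z)$.

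*First hypothesis.* Let $\operatorname{Re}z=1/2$ and $K=W^z$. Put $y_0(t)=e_t$ and $y_j(t)=K\,\Gamma(K)\cdots\Gamma^{j-1}(K)\,e_t$. Because $\Gamma$ is multiplicative,
$$y_{j+1}(\sigma)=Ke_\sigma,\qquad y_{j+1}((s,t))=KJ\big(y_j(s)\otimes y_j(t)\big).$$
Tensor products preserve the order on positive semidefinite operators. So Lemma 3 and induction on $j$ give $X_j(t)\succeq y_j(t)y_j(t)^*$. By transposition $\psi_z(t)=\psi^\top y_d(t)$, and therefore $|\psi_z(t)|^2\le q^{(d)}(t)$.

*Second hypothesis.* Choose an eigenbasis of $W$ consisting of a basis of $U$, the $f_i$, and a basis of $U^\perp\cap\ker B$. Let $w_f$ be the eigenvalue of the basis vector $f$. If $w_f=0$ then $f^\top\Lambda f=0$, so $f$ is orthogonal to every $\psi_c$. By Lemma 1 and the inequality $1-w^\theta\le\theta\log(1/w)$,
$$
\psi^\top(I-W_j^\theta)\psi\le\sum_{\mathrm{drop}(c)=j}\psi_c^\top(I-W^\theta)\psi_c\le\theta a_j,
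$$
where
$$a_j=\sum_{\mathrm{drop}(c)=j}\ \sum_{f:\,w_f>0}(f^\top\psi_c)^2\log\frac1{w_f}.$$
The numbers $f^\top\Lambda f$ sum to $1-\tau$ over the basis of $U$, and $f_i^\top\Lambda f_i=b_i$. Hence
$$\sum_{j\ge0}a_j=L\sum_{f:\,w_f>0}(f^\top\Lambda f)\log\frac1{w_f}=L\Big(\eta(1-\tau)+\sum_ib_i\log\frac1{\gamma b_i^2}\Big)=:a .$$
Lemma 2 now gives $\mathrm{KL}(p\|q^{(d)})\le a$ for every $d$.

*Removing the depth restriction.* Let $F$ be a finite set of trees, and take $d$ so large that $q^{(d)}=q_{U,R}$ on $F$. The log-sum inequality on the complement of $F$ gives
$$a\ge\sum_{t\in F}p(t)\log\frac{p(t)}{q_{U,R}(t)}-\eta\big(1-p(F)\big).$$
Letting $F$ increase to $\mathfrak T$ proves (4).

For $q_k$, take $\gamma=1/\tau_k$, or any $\gamma$ if $\tau_k=0$. The sum in (4) becomes $\eta(\tau_k)+2\tau_kS_k$, which gives the first bound in (5). The second follows from $\eta(1-\tau_k)\le\tau_k$ and $\Delta_k=\tau_kS_k+\eta(\tau_k)$. Finally, $\lambda_i\le1/3$ for $i\ge3$, so $\tau_k\le\Delta_k$ when $k\ge2$. ∎

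## D Proof of Theorem 4

By the Eckart–Young theorem, $\sqrt{L\tau_k}$ is the Frobenius distance from $H_\psi$ to the matrices of rank at most $k$. Moreover $\|H_\psi-H_{\sqrt g}\|_F^2=LD$. In part 1, $H_{\sqrt g}$ has rank at most $k$, and the claim follows.

For part 2 we use the following fact, which is needed again in Appendix E.

**Lemma 4.** *A nonnegative square matrix with row sums at most one and rank at most $r$ has trace at most $r$.*

*Proof.* It has at most $r$ nonzero eigenvalues, each of modulus at most one. ∎

Let $m(c)=\sum_tg(c[t])$. By the triangle inequality,
$$\sum_cm(c)=\|H_{\sqrt g}\|_F^2\le L(1+\sqrt D)^2 .$$
For $m(c)>0$ put $g_c(t)=g(c[t])/m(c)$, and let $\nu(t)=\sup_cg_c(t)$. Given distinct trees $t_1,\dots,t_N$ and any such contexts $c_1,\dots,c_N$, Lemma 4 applies to the matrix $(g_{c_i}(t_j))$. It follows that $\sum_t\nu(t)\le r$.

Discard the zero rows and columns. The matrix $y(c,t)=g_c(t)/\nu(t)$ has entries in $[0,1]$ and rank at most $r$, and
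$$H_{\sqrt g}(c,t)=\sqrt{m(c)\nu(t)}\,\sqrt{y(c,t)} .$$
Truncate the Chebyshev series $|x|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}T_{2j}(x)$ at $j=d$. This gives a polynomial $\varphi$ of degree $d$ with $|\sqrt y-\varphi(y)|\le1/(\pi d)$ on $[0,1]$.

The matrix $\sqrt{m(c)\nu(t)}\,\varphi(y(c,t))$ has rank at most $\binom{r+d}d$, the number of monomials of degree at most $d$ in $r$ variables. Its Frobenius distance to $H_{\sqrt g}$ is at most $\sqrt{Lr}\,(1+\sqrt D)/(\pi d)$. The triangle inequality completes the proof. ∎

## E Proof of Theorem 5

**Part 1.** Put $\bar N=(L+1)/4\ge1$. The alphabet has $d$ rare letters, of probabilities $w_i=\rho_iL/(2\bar N)\le2\rho_i$. It also has $k-1$ common letters, which share the remaining probability equally. Rare letters have probability at most $1/(2k)$, and common letters have probability at least $1/(2(k-1))$. Consider the grammar
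$$S\to SS\ \ (\beta),\qquad S\to A_aA_a\ \ \big((1-\beta)w_a\big),\qquad A_a\to a\ \ (1),$$
where $\beta\in[0,\frac12)$ is chosen so that $(1-\beta)/(1-2\beta)=\bar N$. It is structurally unambiguous. In expectation a tree has $\bar N$ subtrees of the form $(a,a)$, $2\bar N$ leaves, and $2\bar N-1$ nodes labelled $S$. Its expected size is therefore $L$.

If the sibling of the hole in $c$ is a letter $a$, then $\phi_c=e_a$. For every other context of positive mass, $\phi_c=\psi$. These vectors are orthonormal, and
$$L\Lambda=(2\bar N-1)\,\psi\psi^\top+2\bar N\sum_aw_a\,e_ae_a^\top .$$
Since $2\bar N-1\ge\bar N$, the $k$ leading eigenvalues belong to $\psi$ and the common letters. The remaining nonzero ones are the $\rho_i$.

Let $q$ be computed by a WTA with $r$ states. We may assume that the divergence is finite and that $q$ has mass one. Reveal first the shape of the tree and then its letters from left to right. In the chain rule for relative entropy, keep only the terms for the right leaf of each pair. The other terms are nonnegative.

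Fix a shape, one of its pairs, and the letters preceding that pair. Let $M(a,b)$ be the conditional probability under $q$ that the right letter is $b$, given that the left letter is $a$. Each row of $M$ is a linear function of $\omega_b\in\mathbb R^r$. So $M$ has rank at most $r$, and Lemma 4 gives $\sum_aM(a,a)\le r$.

Under $p$, the left letter has law $w$ and the right letter equals it. Let $\vartheta=\tau_kL/(2\bar N)$ be the total probability of the rare letters. By the log-sum inequality, the contribution of the pair is
$$\sum_aw_a\log\frac1{M(a,a)}\ \ge\ \sum_{a\text{ rare}}w_a\log\frac1{M(a,a)}\ \ge\ \vartheta\,(S_k-\log r).$$
Summing over pairs and taking expectations multiplies this by $\bar N$, which gives the claim.

**Part 2.** Take one letter for each pair $1\le i\le j\le k$, with terminal vector $e_i+e_j\in\mathbb R^k$. Let $\mathcal T$ be $\beta$ times the coordinatewise product, and let $\alpha=c\,(1,\dots,1)^\top$. For small $\beta>0$ and suitable $c>0$, the square of this nonnegative function is a distribution $p$ of finite expected size. It has $\tau_k=0$.

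The submatrix
$$p((\sigma,\sigma'))=c^2\beta^2\operatorname{tr}\big(\omega_\sigma\omega_\sigma^\top\,\omega_{\sigma'}\omega_{\sigma'}^\top\big)$$
of $H_p$ is a positive multiple of the Gram matrix of a basis of the symmetric $k\times k$ matrices. Its rank is $k(k+1)/2$.

**Part 3.** Let the letters be the subsets of $\{1,\dots,N\}$. Let $\psi((x,y))$ be proportional to $(1-|x\cap y|)^2$, and let $\psi$ vanish on all other trees. Apart from $\psi$ itself, every row of $H_\psi$ is supported on letters and is a multilinear polynomial of degree at most two in $N$ indicator variables. Hence $H_\psi$ has rank at most $N^2+2$.

A nonnegative WTA with $r$ states for $p=\psi^2$ writes the matrix $p((x,y))$ as a sum of $r$ nonnegative matrices of rank at most one. Their supports are rectangles that cover all pairs with $x\cap y=\emptyset$ and contain no pair with $|x\cap y|=1$. Kaibel and Weltge (2015) proved that every such family has at least $1.5^N$ members. ∎
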